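# A Short Proof of the Sample Complexity of Reinforcement Learning with Transferred Transition and Reward Probabilities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement Learning, Transfer Learning, Sample Complexity, PAC-MDP.

**Abstract:** TR-MAX is a variant of R-MAX that starts from a partly correct model of its task. Oguni, Narisawa and Shinohara bounded its sample complexity by means of the general PAC-MDP framework. We give a direct proof that uses no auxiliary MDP, simulation lemma, escape probability or truncated horizon. It rests on one observation: the agent's excess optimism is bounded, yet grows geometrically in expectation whenever the agent learns nothing. The proof covers both cases of their theorem and removes two logarithmic factors. The original statement needs three corrections to its parameters, and we justify each by a counterexample.

## 1 INTRODUCTION

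A reinforcement learning agent pays for its ignorance with timesteps on which it acts poorly. Transfer learning aims to lower this cost by reusing what was learned in earlier tasks (Taylor and Stone, 2009). In (Oguni et al., 2014), the authors proposed TR-MAX, which supplies R-MAX (Brafman and Tennenholtz, 2002) with transferred transition and reward probabilities. Their main theorem shows that the agent pays only for the state-action pairs on which this knowledge is inaccurate.

Their proof invokes a general theorem, three lemmas and a proposition of (Strehl et al., 2009). Behind these lies the standard argument for R-MAX (Kearns and Singh, 2002; Kakade, 2003; Strehl et al., 2006). One builds two auxiliary MDPs, compares them by a simulation lemma, and truncates the horizon. One then shows that a poor policy is likely to escape from the known pairs, and bounds the number of attempts to escape. Analyses that count restarted episodes are shorter (Jiang, n.d.), but do not count timesteps on a single trajectory. The sharper bounds of (Szita and Szepesvári, 2010; Lattimore and Hutter, 2012) concern other algorithms.

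In this paper, we replace that argument by a one-step inequality and one supermartingale. Consider the amount by which the agent overestimates its own return, beyond a fixed allowance. A step on a known pair multiplies this excess by at least $1/\gamma$ in expectation. The excess is bounded and there are few other steps, so it can seldom be large.

The closest earlier arguments are those of (He et al., 2021) and (Zhang et al., 2021). The former sums a one-step recursion for the same overestimate and obtains a regret bound that grows with time. The latter clips Bellman errors to obtain a sample complexity, after unrolling them over a truncated horizon. Bellman errors also underlie the analysis in (Pazis and Parr, 2013). Here we clip the overestimate itself and use it as a potential, so that nothing has to be unrolled. Our other tools are borrowed: optimism by induction as in (Azar et al., 2017), the union bound over sets of states from (Weissman et al., 2003), and the passage from a drift condition to an exponential supermartingale as in (Hajek, 1982).

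## 2 PRELIMINARIES

**Definition 1.** A *finite MDP* $M=\langle S,A,T,R,\gamma\rangle$ has finite sets $S$ of states and $A$ of actions, and a discount factor $0\le\gamma<1$. Selecting $a$ in $s$ yields a reward in $[0,1]$ with mean $R(s,a)$ and a next state with distribution $T(\cdot|s,a)$. The law of this outcome depends only on $(s,a)$.

For $f:S\to\mathbb R$, we write
$$Bf(s,a)=R(s,a)+\gamma\sum_{s'\in S}T(s'|s,a)f(s').$$
The optimal value functions satisfy $Q^*=BV^*$ and $V^*(s)=\max_aQ^*(s,a)$. Throughout, $V_{\max}\ge1$ is an upper bound on $Q^*$.

**Definition 2** (Kakade, 2003)**.** Let an algorithm $\mathcal A$ generate the path $s_1,a_1,r_1,s_2,\ldots$, and let $\mathrm E_t$ denote expectation given the path up to $s_t$. The value of its policy at timestep $t$ is
$$v_t=V_M^{\mathcal A_t}(s_t)=\mathrm E_t\Big[\sum_{i\ge0}\gamma^ir_{t+i}\Big].$$
Its *sample complexity* at accuracy $\varepsilon$ is the number of $t$ with $v_t<V^*(s_t)-\varepsilon$. We call $\mathcal A$ *PAC-MDP* if, with probability at least $1-\delta$, this number is at most a polynomial in $|S|$, $|A|$, $1/\varepsilon$, $1/\delta$ and $1/(1-\gamma)$.

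Apart from elementary probability, we use only the following result.

**Theorem 1** (Hoeffding, 1963)**.** *Let $\bar W$ be the average of $m$ independent random variables in $[0,1]$ with mean $\mu$, and let $u>0$. Each of the events $\bar W-\mu\ge u$ and $\mu-\bar W\ge u$ has probability at most $e^{-2mu^2}$.*

## 3 TR-MAX

In this section, we recall the algorithm of (Oguni et al., 2014) and prove its sample complexity. Fix $0<\varepsilon<\frac1{1-\gamma}$ and $0<\delta<1$, and put
$$X=\frac{V_{\max}}{\varepsilon(1-\gamma)}.$$
The prior knowledge consists of heuristic distributions $T_h(\cdot|s,a)$ and heuristic rewards $R_h(s,a)\in[0,1]$.

**Definition 3.** Estimates $\hat R,\hat T$ are *accurate* at $(s,a)$ if
$$|\hat R(s,a)-R(s,a)|\le\frac1X\quad\text{and}\quad\|\hat T(\cdot|s,a)-T(\cdot|s,a)\|_1\le\frac1X .$$
The set $P_\varepsilon$ of *useful pairs* consists of the pairs at which $R_h,T_h$ are accurate. We put $N=|S||A|-|P_\varepsilon|$.

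**Definition 4.** The *zero-transitioned states* of $(s,a)$ form the set
$$Z_{s,a}=\{s'\in S: T(s'|s,a)=T_h(s'|s,a)=0\}.$$
We put $|Z_{\min}|=\min_{s,a}|Z_{s,a}|$ and $d=|S|-|Z_{\min}|$.

Algorithm 1 maintains a table $Q$ and a set $K$ of *known* pairs. We write $V(s)=\max_aQ(s,a)$ for the current table, and define $\hat B$ like $B$ with $\hat R,\hat T$ in place of $R,T$. A subscript $t$ on $Q$, $V$ or $K$ indicates its value when $a_t$ is selected.

> **Algorithm 1: TR-MAX**, with parameters $m$ and $\varepsilon_1$.
>
> 1. Set every entry of $Q$ to $\min\{V_{\max},\frac1{1-\gamma}\}$.
> 2. Set $K\leftarrow P_\varepsilon$, set $(\hat R,\hat T)\leftarrow(R_h,T_h)$ on $K$, and call PLAN.
> 3. For $t=1,2,\ldots$, select $a_t=\operatorname{argmax}_aQ(s_t,a)$, breaking ties by a fixed rule, and observe the outcome. If $(s_t,a_t)\notin K$ has now been selected $m$ times, set $\hat R,\hat T$ at this pair to the empirical mean and frequencies, add the pair to $K$, and call PLAN.
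>
> **PLAN.** Perform $k=\big\lceil\frac1{1-\gamma}\ln\frac1{\varepsilon_1(1-\gamma)}\big\rceil$ *sweeps*. A sweep executes $Q(s,a)\leftarrow\hat BV(s,a)$ for each $(s,a)\in K$ in a fixed order.

The empirical frequencies vanish on $Z_{s,a}$ automatically. In the *special case* $T_h=T$, only the rewards need to be learned. As in the original analysis, the algorithm then uses $\hat T=T_h$ at every pair, and we set $d=0$.

**Theorem 2.** *Suppose that $0<\varepsilon_1\le\varepsilon(1-\gamma)/4$ and, if $N\ge1$, that*
$$m\ge2X^2\Big(d+\ln\frac{6N}\delta\Big).$$
*Then, with probability at least $1-\delta$, TR-MAX satisfies $V_M^{\mathcal A_t}(s_t)\ge V^*(s_t)-4\varepsilon$ on all but at most $48\,mNX$ timesteps.*

For $m$ within a constant factor of this threshold, the bound is
$$O\Big((|S||A|-|P_\varepsilon|)\Big(|S|-|Z_{\min}|+\ln\frac{|S||A|-|P_\varepsilon|}\delta\Big)X^3\Big),\tag{1}$$
and in the special case it is
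$$O\Big((|S||A|-|P_\varepsilon|)\ln\frac{|S||A|-|P_\varepsilon|}\delta\,X^3\Big).\tag{2}$$
As usual, logarithms inside $O(\cdot)$ are read as at least $1$. These are the two bounds of Theorem 2 in (Oguni et al., 2014), without their additional factor $Y=\ln\frac1\delta\ln\frac1{\varepsilon(1-\gamma)}$.

Our statement departs from the printed one in three places. Section 4 shows that the printed version, read literally, fails in each of them.

- **Accuracy.** The printed conclusion has $\varepsilon$, although the general theorem used to derive it gives $4\varepsilon$, as we do. Accuracy $\varepsilon$ is obtained by running the algorithm with $\varepsilon/4$, and hence with $P_{\varepsilon/4}$.
- **Initial value.** The printed algorithm starts from $\frac1{1-\gamma}$, and that general theorem assumes $Q_t\le V_{\max}$. The original proof thus concerns $V_{\max}\ge\frac1{1-\gamma}$, where Algorithm 1 is the printed algorithm. We also cover $1\le V_{\max}<\frac1{1-\gamma}$, where the initial value has to be lowered.
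- **Planning tolerance.** The printed statement takes $\varepsilon_1$ of order $\varepsilon$. Our choice adds about $\frac1{1-\gamma}\ln\frac1{1-\gamma}$ sweeps to PLAN and costs no samples.

The proof uses three lemmas, which concern sampling, planning and counting. Let $G_t$ be the event that the estimates are accurate at every pair in $K_t$. It is determined by the path up to $s_t$.

**Lemma 1.** *With probability at least $1-\delta/2$, the event $G_t$ holds for all $t$.*

*Proof.* The estimates on $P_\varepsilon$ are accurate by definition, so assume $N\ge1$. We may generate the path by drawing an i.i.d. sequence of outcomes for each pair in advance, and using the $j$-th outcome at its $j$-th selection. It then suffices that the first $m$ outcomes give accurate estimates at each of the $N$ remaining pairs.

Fix such a pair. By Theorem 1, the reward error exceeds $1/X$ with probability at most $2e^{-2m/X^2}$. The transition error is zero in the special case. Otherwise it equals
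$$2\max_{C\subseteq S\setminus Z_{s,a}}\big(\hat T(C|s,a)-T(C|s,a)\big).$$
By Theorem 1 for each of the at most $2^d$ sets $C$, this exceeds $1/X$ with probability at most $2^de^{-m/(2X^2)}$. The total failure probability is at most $N(2+2^d)e^{-m/(2X^2)}\le\delta/2$. □

**Lemma 2.** *Suppose that $4\varepsilon\le V_{\max}$ and that $G_t$ holds. Then*
$$-\tfrac32\varepsilon\le Q_t-Q^*\le V_{\max}\quad\text{on }S\times A,\tag{3}$$
$$Q_t\le BV_t+\tfrac94\varepsilon(1-\gamma)\quad\text{on }K_t.\tag{4}$$

*Proof.* Let $f$ take values in $[0,cV_{\max}]$. Subtracting the constant $cV_{\max}/2$ from $f$ does not change $\hat Bf-Bf$. Since $V_{\max}\ge1$, accuracy gives
$$|\hat Bf-Bf|\le\frac{1+cV_{\max}/2}X\le\Big(1+\frac c2\Big)\varepsilon(1-\gamma)\quad\text{on }K_t.\tag{5}$$

We prove (3) by induction over the updates made so far. All of them were at pairs in $K_t$, whose estimates never change once set. Let $I=[-\frac32\varepsilon,V_{\max}]$. Initially $Q-Q^*$ takes values in $I$. If this holds before an update, then $V-V^*$ also takes values in $I$, and the updated entry of $Q-Q^*$ is
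$$(\hat BV-\hat BV^*)+(\hat BV^*-BV^*).$$
The first term lies in $\gamma I$. The second lies in $(1-\gamma)I$, by (5) with $c=1$. Hence the sum lies in $I$.

For (4), let $Q^{(0)},\ldots,Q^{(k)}=Q_t$ be the tables after $0,\ldots,k$ sweeps of the latest call to PLAN. Their entries lie in $[0,\frac1{1-\gamma}]$. Consider two tables that agree outside $K_t$ and are at sup-distance $\Delta$. Updating the same entry in both keeps the distance at most $\Delta$, and leaves a difference of at most $\gamma\Delta$ at that entry. A sweep is therefore a $\gamma$-contraction on such tables, and
$$\|Q^{(k)}-Q^{(k-1)}\|_\infty\le\frac{\gamma^{k-1}}{1-\gamma}.$$
The last sweep reads only entries of $Q^{(k-1)}$ and $Q^{(k)}$. Thus, on $K_t$,
$$Q_t\le\hat BV_t+\frac{\gamma^k}{1-\gamma}\le\hat BV_t+\varepsilon_1 .$$
By (3) we have $0\le V_t\le2V_{\max}$, so (5) with $c=2$ yields (4). □

The next lemma takes the place of the general PAC-MDP theorem.

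**Lemma 3.** *Let $x_t\in[0,1]$ and $u_t\in\{0,1\}$ be determined by the path up to $s_t$. Suppose that $\sum_tu_t\le n$ for a constant $n$, and that $x_t\le\gamma\,\mathrm E_t[x_{t+1}]$ whenever $u_t=0$. Then, with probability at least $1-\delta/2$,*
$$\sum_{t\ge1}x_t\le\frac2{1-\gamma}\Big(2n+\ln\frac4\delta\Big).$$
*If $n=0$, then every $x_t$ is zero almost surely.*

*Proof.* Put $y_t=\frac{1-\gamma}2x_t-2u_t$. We claim that
$$e^{y_t}\,\mathrm E_t[2-x_{t+1}]\le2-x_t .$$
If $u_t=1$, the left side is at most $2e^{-3/2}<1$. If $u_t=0$, then $\mathrm E_t[x_{t+1}]-x_t\ge(1-\gamma)\mathrm E_t[x_{t+1}]\ge(1-\gamma)x_t=2y_t$, and so
$$\mathrm E_t[2-x_{t+1}]\le2-x_t-2y_t\le(2-x_t)(1-y_t)\le(2-x_t)e^{-y_t}.$$

Hence $(2-x_t)\,e^{y_1+\cdots+y_{t-1}}$ is a supermartingale that starts at a value of at most $2$. Since $2-x_t\ge1$ and $\sum_tu_t\le n$, monotone convergence gives
$$\mathrm E\Big[\exp\Big(\frac{1-\gamma}2\sum_{t\ge1}x_t-2n\Big)\Big]\le2 .$$
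Markov's inequality now gives the bound. If $n=0$, iterating the hypothesis gives $x_t\le\gamma^j$ for every $j$. □

It remains to combine the lemmas.

*Proof.* (Theorem 2) If $4\varepsilon>V_{\max}$, the claim follows from $v_t\ge0$. Assume therefore that $4\varepsilon\le V_{\max}$.

Let $u_t=1$ if $(s_t,a_t)\notin K_t$, and $u_t=0$ otherwise. Each of the $N$ initially unknown pairs becomes known after $m$ selections, so $\sum_tu_t\le mN$. Define
$$D_t=V_t(s_t)-v_t-\tfrac94\varepsilon,\qquad x_t=\mathbf 1_{G_t}\,\frac{\max\{D_t,0\}}{2V_{\max}}.$$
By (3), we have $x_t\in[0,1]$.

Suppose that $u_t=0$ and that $G_t$ holds. Whatever the outcome of this step, the algorithm changes nothing, so $V_{t+1}=V_t$ and $G_{t+1}$ holds. Since $V_t(s_t)=Q_t(s_t,a_t)$, inequality (4) and Definition 2 give
$$\begin{aligned}V_t(s_t)&\le R(s_t,a_t)+\gamma\,\mathrm E_t[V_{t+1}(s_{t+1})]+\tfrac94\varepsilon(1-\gamma),\\ v_t&=R(s_t,a_t)+\gamma\,\mathrm E_t[v_{t+1}].\end{aligned}$$
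Subtracting yields $D_t\le\gamma\,\mathrm E_t[D_{t+1}]$, and hence $x_t\le\gamma\,\mathrm E_t[x_{t+1}]$. The last inequality also holds when $G_t$ fails, because then $x_t=0$. Thus Lemma 3 applies with $n=mN$.

With probability at least $1-\delta$, the conclusions of Lemmas 1 and 3 both hold. By (3), every timestep with $v_t<V^*(s_t)-4\varepsilon$ then has
$$D_t>\big(4-\tfrac32-\tfrac94\big)\varepsilon=\frac\varepsilon4,\qquad\text{so that}\qquad x_t>\frac\varepsilon{8V_{\max}}.$$
If $N=0$, there is no such timestep. Otherwise their number is at most
$$\frac{8V_{\max}}\varepsilon\sum_tx_t\le16X\Big(2mN+\ln\frac4\delta\Big)\le48\,mNX,$$
where we used that $X\ge4$ implies $m\ge\ln\frac4\delta$. □

Taking $V_{\max}=\frac1{1-\gamma}$ and replacing $\varepsilon$ by $\varepsilon/4$ gives the following.

**Corollary 1.** *TR-MAX is PAC-MDP.*

## 4 EXAMPLES

We now justify the three corrections. The proof above does not depend on this section. In each example the agent acts poorly at every timestep, so no finite bound can hold.

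**Accuracy.** Take one state, two actions $a,b$, and $\gamma=0$. For this example only, allow $0<V_{\max}\le1$, and let $\varepsilon\le V_{\max}^2/2$ and $\varepsilon_1<1$. Set
$$R(a)=\frac2X,\quad R(b)=\frac1{2X},\quad R_h(a)=\frac1X,\quad R_h(b)=\frac3{2X}.$$
Then $Q^*\le V_{\max}$ and both pairs are useful. The agent always selects $b$ and loses $3\varepsilon/(2V_{\max})$. For $V_{\max}=1$, this refutes accuracy $\varepsilon$. Letting $V_{\max}\to0$ shows that no constant multiple of $\varepsilon$ is attainable without a normalization such as $V_{\max}\ge1$.

**Initial value.** Take a start state $s$ and two absorbing states $z,w$ with reward $0$. In $s$, the action GO earns $1$ and leads to $z$, while STAY earns $0$ and remains in $s$. We may take $V_{\max}=1$. Let $\varepsilon,\varepsilon_1<1$. The heuristics are exact, except that $R_h=1$ at $w$, and that under $T_h$ the action STAY leads from $s$ to $w$ with probability $p=\varepsilon(1-\gamma)/2$. The useful pairs are exactly those at $s$ and $z$.

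Suppose that $Q$ is initialized to $\frac1{1-\gamma}$. It keeps this value at $w$. By induction over the updates, $Q(s,\mathrm{STAY})$ never falls below the solution of $q=\gamma\big(\frac p{1-\gamma}+(1-p)q\big)$, which is
$$q=\frac{\gamma\varepsilon}{(2+\gamma\varepsilon)(1-\gamma)}.$$
On the other hand, $Q(s,\mathrm{GO})\le1+\gamma^k/(1-\gamma)\le2$ after PLAN. For fixed $\varepsilon$ and $\gamma$ close to $1$, the agent therefore stays forever. It loses $1$, however small $\varepsilon$ is.

**Planning tolerance.** Fix $0<\varepsilon_1\le1$ independently of $\gamma$, and let $V_{\max}=\frac1{1-\gamma}$. The number $k$ of sweeps satisfies $\gamma^k/(1-\gamma)\to\varepsilon_1$ as $\gamma\to1$. Take states $0,\ldots,2k$ and exact heuristics. In the start state $0$, STAY earns $1-\varepsilon_1/2$ and remains there, while GO earns $1$ and leads to state $1$. In a state $i\ge1$, both actions lead to $\min\{i+1,2k\}$, and earn $1$ if $i<k-1$ and $0$ otherwise. A sweep visits $(0,\mathrm{STAY})$, then $(0,\mathrm{GO})$, then the states $1,\ldots,k-2$, and finally $2k,2k-1,\ldots,k-1$.

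Consider $J=\frac1{1-\gamma}-Q$, which starts at zero. The first sweep raises $J$ at state $k-1$ to at least $(1-\gamma^k)/(1-\gamma)$. This increase travels back by one state per sweep, and reaches $(0,\mathrm{GO})$ only in sweep $k$. After PLAN, we therefore have
$$J(0,\mathrm{STAY})=\frac{\varepsilon_1}2,\qquad J(0,\mathrm{GO})\ge\frac{\gamma^{k-1}(1-\gamma^k)}{1-\gamma}=\varepsilon_1+o(1).$$
For $\gamma$ close to $1$, the agent stays forever. It loses at least $(\varepsilon_1/2-\gamma^{k-1})/(1-\gamma)$, which tends to infinity. Hence $\varepsilon_1$ cannot be a constant multiple of $\varepsilon$. This is an instance of the familiar factor $\frac1{1-\gamma}$ lost by acting greedily on approximate values (Singh and Yee, 1994).

## 5 CONCLUDING REMARKS

We derived both sample complexity bounds for TR-MAX, with corrected parameters, from Hoeffding's inequality and the one-step inequality $D_t\le\gamma\,\mathrm E_t[D_{t+1}]$. The factor $\ln\frac1{\varepsilon(1-\gamma)}$ disappears because the horizon is never truncated. The factor $\ln\frac1\delta$ disappears because the confidence level enters Lemma 3 additively.

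The proof is unchanged if $P_\varepsilon$ is replaced by any subset of it, and the empty set gives the bound for R-MAX. It is also unchanged if $v_t$ denotes the value of the current stationary greedy policy, because the Bellman equation for $v_t$ is used only at steps where that policy does not change.

## REFERENCES

Azar, M. G., Osband, I., and Munos, R. (2017). Minimax regret bounds for reinforcement learning. In *Proc. of ICML*. arXiv:1703.05449.

Brafman, R. I. and Tennenholtz, M. (2002). R-max – a general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research*, 3:213–231.

Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3):502–525.

He, J., Zhou, D., and Gu, Q. (2021). Nearly minimax optimal reinforcement learning for discounted MDPs. In *Proc. of NeurIPS*. arXiv:2010.00587.

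Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30.

Jiang, N. (n.d.). Notes on Rmax exploration. Lecture notes, University of Illinois at Urbana-Champaign.

Kakade, S. M. (2003). *On the Sample Complexity of Reinforcement Learning*. PhD thesis, University College London.

Kearns, M. and Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232.

Lattimore, T. and Hutter, M. (2012). PAC bounds for discounted MDPs. In *Proc. of ALT*. arXiv:1202.3890.

Oguni, K., Narisawa, K., and Shinohara, A. (2014). Reducing sample complexity in reinforcement learning by transferring transition and reward probabilities. In *Proc. of ICAART*, pages 632–638.

Pazis, J. and Parr, R. (2013). PAC optimal exploration in continuous space Markov decision processes. In *Proc. of AAAI*.

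Singh, S. P. and Yee, R. C. (1994). An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16:227–233.

Strehl, A. L., Li, L., and Littman, M. L. (2006). Incremental model-based learners with formal learning-time guarantees. In *Proc. of UAI*. arXiv:1206.6870.

Strehl, A. L., Li, L., and Littman, M. L. (2009). Reinforcement learning in finite MDPs: PAC analysis. *Journal of Machine Learning Research*, 10:2413–2444.

Szita, I. and Szepesvári, C. (2010). Model-based reinforcement learning with nearly tight exploration complexity bounds. In *Proc. of ICML*.

Taylor, M. E. and Stone, P. (2009). Transfer learning for reinforcement learning domains: A survey. *Journal of Machine Learning Research*, 10:1633–1685.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. J. (2003). Inequalities for the $L_1$ deviation of the empirical distribution. Technical Report HPL-2003-97R1, Hewlett-Packard Labs.

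Zhang, Z., Zhou, Y., and Ji, X. (2021). Model-free reinforcement learning: from clipped pseudo-regret to sample complexity. In *Proc. of ICML*. arXiv:2006.03864.
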